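\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}

\title{Block sparse signal recovery with randomly grouped columns: from the CMSV to the $q$-ratio block CMSV}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

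\begin{abstract}
The $q$-ratio block constrained minimal singular value (BCMSV) of an $m\times N$ matrix $A$ depends on how its columns are grouped into blocks. We ask what the ordinary constrained minimal singular value (CMSV) says about it. For a prescribed grouping, controlling $s$ blocks of length $n$ requires the CMSV at a level of order $sn$. We prove that for a random grouping into $p$ blocks, under a mild boundedness condition, a level of order $s\log(ep/s)+\log N$ suffices. For $q=2$ the price is essentially the single term $\norm{A}\sqrt{s/p}$. More precisely, we bound this BCMSV from both sides by minimal singular values of $A$ over compressible vectors. As a consequence, subsampled Hadamard matrices with permuted columns and blocks of polylogarithmic length asymptotically attain the largest BCMSV possible with unit norm columns, for every $q\ge2$. They recover all block $k$-sparse signals from $(4+o(1))kn$ measurements. Both terms in the level are necessary, and the first remains necessary even if the grouping is chosen optimally.
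\end{abstract}

\noindent\textbf{Keywords:} Compressive sensing; Block sparsity; $q$-ratio block constrained minimal singular value; Random permutation; Tight frame

\section{Introduction}

In compressive sensing \cite{Donoho,CRT}, a signal $\bx\in\R^N$ with few non-zero entries is to be reconstructed from
\begin{align}
\by=A\bx+\be,\qquad \norm{\be}_2\le\zeta, \label{model}
\end{align}
where $A\in\R^{m\times N}$ and $m<N$. The quality of $A$ is usually expressed through the null space property or the restricted isometry property (RIP) \cite{FR}. An alternative is the constrained minimal singular value (CMSV) of \cite{TN1}, which \cite{ZY1} embedded in the family of $q$-ratio CMSVs $\rho_{q,s}(A)$. Lower bounds for structured random matrices were given in \cite{ZY2}. For signals that occupy few of $p$ blocks of length $n$, Wang, Zhou and Yu \cite{WZY}, building on \cite{TN2}, defined the $q$-ratio block CMSV (BCMSV) $\beta_{q,s}(A)$. It controls the errors of block Basis Pursuit (BBP), the block Dantzig selector and the group lasso. They bounded it from below for sub-Gaussian matrices, and they examined numerically its dependence on $n$ and its size for Hadamard sub-matrices.

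The CMSV does not depend on the order of the columns, but the BCMSV does. This suggests the question studied here: \emph{what does the CMSV of a matrix say about its BCMSV for a typical grouping of the columns?} For every grouping one has $\beta_{2,s}(A)\ge\rho_{2,sn}(A)$. This bound treats $s$ blocks as $sn$ unrelated coordinates, so it discards the whole benefit of the block structure. We show that one random permutation of the columns restores this benefit, with sharp constants and without any randomness in $A$.

The closest earlier results concern a single random set of columns. The estimates of \cite{Tropp1,Tropp2} show that such a set is well conditioned with probability $1-e^{-x}$ when $A$ is an incoherent tight frame and the set has size up to about $m/x$, for $x\gtrsim\log N$. A union bound over all unions of $k$ blocks then requires $m\gtrsim k^2n\log(ep/k)$. Sets of size proportional to $m$ were reached in \cite{BMW} under coherence conditions, at a fixed failure probability. Their limiting spectra are surveyed in \cite{HGMZ}. Randomly chosen blocks of a fixed grouping were treated in \cite{BDC}, where the conclusions hold for most block supports. Block restricted isometry constants of special algebraic ensembles were recently computed in \cite{Young}.

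In spirit, our result is nearest to the theorem of Krahmer and Ward \cite{KW} and its extension in \cite{ORS}, where random column signs upgrade the RIP to an embedding property for general sets. Signs cannot help here, because they leave the BCMSV unchanged. Permuting the columns of a partial Fourier or Hadamard matrix is an established practice \cite{CRT,DGNT}. To our knowledge, the available uniform guarantees for such matrices all require $m$ to exceed $kn$ by logarithmic factors.

There are four contributions: (i) for an arbitrary matrix with randomly grouped columns, we bound $\beta_{2,s}$ from above and below by minimal singular values over compressible vectors, which involve no blocks; (ii) we deduce a lower bound for every $q$-ratio BCMSV in terms of the CMSV and the spectral norm; (iii) we find the asymptotic value of the BCMSV, $q\ge2$, for a large class of tight frames including subsampled Hadamard matrices, and show that no matrix does better; (iv) we prove that the required CMSV level cannot be lowered in order.

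Section 2 contains the definitions and some deterministic inequalities. The main bounds are stated in Section 3 and applied to tight frames in Section 4. Section 5 deals with sharpness and Section 6 concludes. The proofs are collected in the Appendix.

\section{$q$-ratio BCMSV and compressible vectors - definition and property}

This section recalls the $q$-ratio BCMSV and relates it to a quantity that does not depend on the grouping.

Let $N=np\ge2$ and $[N]=\{1,\dots,N\}$. A vector $\bz\in\R^N$ has coordinates $z(1),\dots,z(N)$ and consecutive blocks $\bz_1,\dots,\bz_p\in\R^n$. The $\ell_q$ norm of $(\norm{\bz_j}_2)_{j\le p}$ is written $\norm{\bz}_{2,q}$. A vector is $t$-sparse if it has at most $t$ non-zero coordinates, and block $k$-sparse if it has at most $k$ non-zero blocks. For $T\subset[N]$, let $P_T$ be the projection onto the coordinates in $T$, and put $\sigma_t(\bz)=\min_{|T|\le t}\norm{P_{T^c}\bz}_2$. The columns of $A$ are $\ba_i$ and the canonical basis vectors are $\be_i$. The spectral and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, and $\preceq$ is the positive semidefinite order. The ordinary restricted isometry constant is $\delta_t(A)=\max_{|T|\le t}\norm{P_T(A^\top A-I)P_T}$. Finally, $x_+=\max\{x,0\}$.

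\begin{definition}[\cite{WZY}]
For $q\in(1,\infty]$ and $s\ge1$, the $q$-ratio block sparsity of $\bz\neq\mathbf 0$ and the $q$-ratio BCMSV of $A$ are
\begin{align*}
k_q(\bz)=\left(\frac{\norm{\bz}_{2,1}}{\norm{\bz}_{2,q}}\right)^{\frac{q}{q-1}},\qquad
\beta_{q,s}(A)=\min_{\bz\ne\mathbf 0,\ k_q(\bz)\le s}\frac{\norm{A\bz}_2}{\norm{\bz}_{2,q}}.
\end{align*}
With blocks of length one, the latter is the $q$-ratio CMSV $\rho_{q,s}(A)$.
\end{definition}

The number $k_q(\bz)$ is non-increasing in $q$, and it lies between $1$ and the number of non-zero blocks of $\bz$. Regrouping the columns means replacing $A$ by $A\Pi$, where $\Pi$ is a permutation matrix.

\begin{definition}
For an integer $t\ge1$ and $r\in[0,1]$, let
\begin{align*}
\gamma_{t,r}(A)=\min\{\norm{A\bz}_2:\ \norm{\bz}_2=1,\ \sigma_t(\bz)^2\le r\}.
\end{align*}
\end{definition}

The vectors in this definition are the compressible vectors of \cite{RVlo}. The value $\gamma_{t,r}(A)$ is non-increasing in $t$ and $r$, and it is unchanged by permutations of the columns.

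\begin{proposition}\label{p:basic}
Let $1\le s\le p$ and $s_q=\max\{s,s^{2-2/q}\}$.\\
1) For every $q\in(1,\infty]$, $\beta_{q,s}(A)\ge\min\{1,s^{1/2-1/q}\}\,\beta_{2,s_q}(A)$.\\
2) For all $t$ and $r$, $\gamma_{t,r}(A)\ge\rho_{2,t}(A)\sqrt{1-r}-\norm{A}\sqrt r$.\\
3) For every permutation matrix $\Pi$ and every integer $1\le t\le s$,
\begin{align}
\beta_{2,s}(A\Pi)\le\gamma_{t,(\sqrt s-\sqrt t)^2/p}(A). \label{easy}
\end{align}
\end{proposition}

\noindent\emph{Remark 1.} For $q\ge2$, part 1) is contained in \cite[Proposition 2]{WZY}. For $q<2$ it improves the factor $s^{-1}$ given there.\medskip

\noindent\emph{Remark 2.} For a prescribed grouping, the CMSV is needed at a level of order $sn$. Let $A$ be block diagonal, where each diagonal block has as its columns the $d\ge2$ unit vertices of a regular simplex in $\R^{d-1}$. Then
\begin{align}
\norm{A}^2=\frac d{d-1},\qquad \norm{A\bz}_2^2\ge\norm{\bz}_2^2-\frac{\norm{\bz}_1^2}{d-1}, \label{simplex}
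\end{align}
so $\rho_{2,t}(A)$ is close to $1$ for $t\ll d$. If $d=sn$ with $s$ an integer, the columns in the first $s$ blocks sum to zero, and $\beta_{q,s}(A)=0$.

\section{Bounds for randomly grouped columns}

In this section we show that a random grouping nearly reverses (\ref{easy}). The statement involves the quantity
\begin{align*}
\nu(A)=\max\Big\{1,\ \frac{\norm{A}}{\sqrt p},\ \max_{|T|\le\lceil\log N\rceil}\norm{AP_T}\Big\}.
\end{align*}
For a tight frame with unit norm columns we have $\norm{A}^2/p=n/m$, and the square of the last entry is at most $1+\delta_{\lceil\log N\rceil}(A)$. In all our applications $\nu(A)\le2$.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ with the following property. Let the columns of $A$ have norm at most $1$, let $1\le s\le p$ and $\varepsilon\in(0,1)$, and let the integer $t$ satisfy
\begin{align}
t\ge C\varepsilon^{-3}\big(\nu(A)^2s\log(ep/s)+\log N\big). \label{level}
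\end{align}
If $\Pi$ is a uniformly random permutation matrix, then with probability at least $1-1/N$,
\begin{align}
\beta_{2,s}^2(A\Pi)\ge\gamma_{t,s/p}^2(A)-\varepsilon. \label{main}
\end{align}
\end{theorem}

\noindent\emph{Remark 3.} If $s\ge\varepsilon^{-2}$, then (\ref{easy}) and (\ref{main}) give
\begin{align*}
\gamma^2_{t,\,s/p}(A)-\varepsilon\ \le\ \beta^2_{2,s}(A\Pi)\ \le\ \gamma^2_{\lfloor\varepsilon^2s\rfloor,\,(1-\varepsilon)^2s/p}(A).
\end{align*}
When $\varepsilon$ and $s/p$ are fixed, $\nu(A)$ is bounded and $p\ge\log N$, the two sparsity levels differ only by a constant factor.\medskip

\noindent\emph{Remark 4.} Random blocks compete with the best possible shorter blocks. Let $n'$ divide $N$, let $s'=(1+\varepsilon)^2sn/n'\le N/n'$, and suppose that $t\le\varepsilon^2sn/n'$. By (\ref{easy}), every grouping into blocks of length $n'$ has $\beta_{2,s'}\le\gamma_{t,s/p}(A)$. A random grouping into blocks of length $n$ therefore does as well, up to $\sqrt\varepsilon$, at almost the same total sparsity. For bounded $\nu(A)$, fixed $\varepsilon$ and $s\ge\log N$, a ratio $n/n'$ of order $\log(ep/s)$ is enough.\medskip

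Combining Theorem \ref{t:main} with Proposition \ref{p:basic} answers the question of the introduction.

\begin{theorem}\label{t:cmsv}
Let $A$, $\Pi$ and $\varepsilon$ be as in Theorem \ref{t:main}. Let $q\in(1,\infty]$, $s\ge1$ and $s_q\le p$, and let $t$ satisfy (\ref{level}) with $s_q$ in place of $s$. With probability at least $1-1/N$,
\begin{align}
\beta_{q,s}(A\Pi)\ge\min\{1,s^{1/2-1/q}\}\left(\rho_{2,t}(A)\sqrt{1-\frac{s_q}p}-\norm{A}\sqrt{\frac{s_q}p}-\sqrt\varepsilon\right). \label{cmsv}
\end{align}
\end{theorem}

\noindent\emph{Remark 5.} For sub-Gaussian matrices, \cite[Theorem 3]{WZY} asks for $m\gtrsim s_qn+s_q\log p$. Theorem \ref{t:cmsv} separates these two costs for a general matrix. The first is paid through the spectral norm, since $\norm{A}\sqrt{s_q/p}=\sqrt{s_qn/m}$ for a unit norm tight frame. Only the second is paid through the CMSV.\medskip

\noindent\emph{Remark 6.} The BBP minimizes $\norm{\bz}_{2,1}$ subject to $\norm{\by-A\bz}_2\le\zeta$. If $\bx$ in (\ref{model}) is block $k$-sparse, its solution satisfies $\norm{\hat\bx-\bx}_{2,q}\le2\zeta/\beta_{q,2^{q/(q-1)}k}(A)$ \cite[Theorem 1]{WZY}. Thus (\ref{cmsv}) gives an error bound for the matrix $A\Pi$ that holds for all such signals at once. It can be inserted in the same way into the other error bounds of \cite{WZY}.

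\section{Tight frames and Hadamard matrices}

We now show that Theorem \ref{t:main} gives exact constants. For $m<N$ and $0\le s\le p$, put
\begin{align*}
\omega=\sqrt{\frac nm-\frac1p},\qquad h(s)=\sqrt{1-\frac sp}-\omega\sqrt s .
\end{align*}
The function $h$ decreases and vanishes at $s=m/n$. We first record a limit that applies to all matrices.

\begin{proposition}\label{p:upper}
If $m<N$ and the columns of $A$ have norm at most $1$, then for $1\le s\le p$ and $q\in(1,\infty]$,
\begin{align*}
\beta_{q,s}(A)\le(1-\omega s^{1-1/q})_++\omega,\qquad
\beta_{2,s}(A)\le h(s)_++\omega+2p^{-1/4}.
\end{align*}
\end{proposition}

A unit norm tight frame is a matrix with unit norm columns and $AA^\top=(N/m)I$.

\begin{theorem}\label{t:frames}
Consider a sequence of unit norm tight frames with $m/n\to\infty$ and $\limsup m/N<1$. Suppose that $\delta_t(A)\to0$ for some integers $t$ with
\begin{align}
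\frac{t}{(m/n)\log(eN/m)+\log N}\to\infty. \label{framelevel}
\end{align}
Let $\Pi$ be uniformly random and fix $q$. Below, $o(1)$ tends to zero in probability, uniformly in $s\in[1,p]$.\\
1) For $q=2$, $\beta_{2,s}(A\Pi)=h(s)_++o(1)$.\\
2) For $2<q\le\infty$, $\beta_{q,s}(A\Pi)=(1-\omega s^{1-1/q})_++o(1)$.\\
3) For $1<q<2$, $\beta_{q,s}(A\Pi)\ge s^{1/2-1/q}\,(h(s)_+-o(1))$.\\
4) For $1<q\le2$, the minimum of $k_q$ over $\ker(A\Pi)\setminus\{\mathbf 0\}$ is $(1+o(1))m/n$. For each fixed $\varepsilon>0$, with probability tending to one, the noise free BBP with matrix $A\Pi$ recovers every block $k$-sparse signal whenever $k\le p/2$ and
\begin{align}
m\ge(4+\varepsilon)\,kn\,(1-k/p). \label{strong}
\end{align}
\end{theorem}

\begin{corollary}\label{c:had}
Let $m/n\to\infty$ and $\limsup m/N<1$. The conclusions of Theorem \ref{t:frames} hold in the following cases.\\
1) The matrix $\sqrt mA$ consists of $m$ distinct rows of an $N\times N$ Hadamard matrix, chosen uniformly and independently of $\Pi$, and $n/\log^5N\to\infty$.\\
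2) The matrix $A$ is a unit norm tight frame with $\max_{i\ne j}|\langle\ba_i,\ba_j\rangle|=O(m^{-1/2})$, and $n/(\sqrt m\log N)\to\infty$.
\end{corollary}

\noindent\emph{Remark 7.} By Proposition \ref{p:upper}, these matrices are asymptotically optimal for every $q\ge2$ and every $s$. Condition (\ref{strong}) matches the strong threshold obtained in \cite{Stojnic} for long blocks and a uniformly distributed null space. For $s<m/n$, the number $h(s)^2$ is the lower edge of the MANOVA law that describes one typical sub-frame of $sn$ columns \cite{HGMZ}. Here it bounds $\norm{A\Pi\bz}_2^2/\norm{\bz}_2^2$ on the whole set $\{k_2(\bz)\le s\}$.\medskip

\noindent\emph{Remark 8.} The permutation cannot be omitted in part 1) of the corollary, for the usual coupon collector reason. Let $kn$ be a power of two. The first $kn$ columns of the Sylvester--Hadamard matrix have only $kn$ distinct rows, all with the same multiplicity. If $m=O(kn)$, $m\le N/2$ and $kn\to\infty$, then one of these rows is missed with probability tending to one. In that case $\beta_{q,k}(A)=0$.

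\section{Sharpness of the CMSV level}

One might hope that a level $t$ of order $s$ suffices in Theorems \ref{t:main} and \ref{t:cmsv}, at least for a carefully chosen grouping. The next result excludes this.

\begin{theorem}\label{t:sharp}
For every $\varepsilon\in(0,1)$ there are $c>0$ and $L_0$ with the following properties.\\
1) Let $L\ge L_0$ be an integer, let $n$ be sufficiently large, and put $s=n^2$ and $p=Ls$. There is a matrix $A$ with at most $sn/c$ rows, columns of norm at most $1$ and $\nu(A)\le2$, such that
\begin{align*}
\rho_{2,\,cs\log(p/s)}(A)\ge1-\varepsilon,\qquad \norm{A}\sqrt{s/p}\le\varepsilon,
\end{align*}
and yet $\beta_{q,s}(A\Pi)\le\varepsilon$ for every permutation matrix $\Pi$ and every $q\in(1,\infty]$.\\
2) There are a fixed $p$ and a sequence of matrices with unit norm columns, $N\to\infty$ and $\nu(A)\le2$, such that
\begin{align*}
\rho_{2,\,c\log N}(A)\ge1-\varepsilon,\qquad\norm{A}/\sqrt p\le\varepsilon,
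\end{align*}
and yet, for uniformly random $\Pi$, $\beta_{q,1}(A\Pi)=0$ for all $q$ with probability tending to one.
\end{theorem}

\noindent\emph{Remark 9.} By part 2) of Proposition \ref{p:basic}, $\gamma_{t,s/p}(A)$ is close to $1$ at the stated levels in both examples, where $s=1$ in the second. Hence neither term in (\ref{level}) can be replaced by one of smaller order.

\section{Conclusion}

After a random permutation of the columns, the BCMSV of a matrix is governed by its behavior on compressible vectors. In particular, the CMSV at a level of order $s\log(ep/s)+\log N$ and the spectral norm together control $s$ blocks, and this order is best possible. For subsampled Hadamard matrices and other tight frames with long blocks, the resulting bounds are asymptotically exact and optimal among all matrices when $q\ge2$.

Some questions remain open. For $q<2$ we have not shown that the bound in Theorem \ref{t:frames} is attained. We do not know whether $\nu(A)$ is needed in (\ref{level}). It would also be interesting to know whether a well chosen grouping removes the term $\log N$. For $s=1$ this is a paving problem of the kind solved in \cite{MSS}.

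\section*{Appendix - Proofs}

\begin{proof}[Proof of Proposition \ref{p:basic}]
1) Suppose that $k_q(\bz)\le s$. If $q\ge2$, then $\norm{\bz}_{2,q}\le\norm{\bz}_2$, and hence $k_2(\bz)\le s^{2-2/q}$. If $q<2$, then $k_2(\bz)\le s$, and H\"older's inequality gives
$$\norm{\bz}_{2,q}\le\norm{\bz}_{2,1}^{2/q-1}\norm{\bz}_2^{2-2/q}\le s^{1/q-1/2}\norm{\bz}_2 .$$
The claim follows in both cases.

2) Let $\bz$ be a unit vector with $\norm{P_{T^c}\bz}_2^2\le r$ and $|T|\le t$. Then $\norm{AP_T\bz}_2\ge\rho_{2,t}(A)\sqrt{1-r}$ and $\norm{AP_{T^c}\bz}_2\le\norm{A}\sqrt r$.

3) Such a vector satisfies $\norm{\bz}_{2,1}\le\norm{P_T\bz}_1+\sqrt p\,\norm{P_{T^c}\bz}_2\le\sqrt t+\sqrt{pr}$. For $r=(\sqrt s-\sqrt t)^2/p$ this means $k_2(\bz)\le s$. Thus $\beta_{2,s}(A\Pi)\le\gamma_{t,r}(A\Pi)=\gamma_{t,r}(A)$.
\end{proof}

The proof of Theorem \ref{t:main} uses four lemmas. In all of them the columns of $A$ have norm at most $1$. For $\lambda\ge0$ and an integer $t\ge1$, put
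\begin{align*}
\Lambda_t(\lambda)=\min_{\norm{\bz}_2=1}\big(\norm{A\bz}_2^2+\lambda\sigma_t(\bz)^2\big)=\min_{|T|\le t}\lambda_{\min}\big(A^\top A+\lambda P_{T^c}\big).
\end{align*}
Testing with $\be_1$ shows that $0\le\Lambda_t(\lambda)\le1$. The first lemma passes from this penalized problem to the constrained one. The rotation in its proof is the standard device of \cite{SZ}.

\begin{lemma}\label{l:dual}
For every $r\in(0,1]$ there is $\lambda\ge0$ such that $\Lambda_t(\lambda)-\lambda r\ge\gamma_{2t,r}^2(A)$.
\end{lemma}

\begin{proof}
The set $\mathcal R=\{(\sigma_t(\bz)^2,\norm{A\bz}_2^2):\norm{\bz}_2=1\}$ is compact. For $x\ge0$ let
$$g(x)=\min\{y:(x',y)\in\operatorname{conv}\mathcal R,\ x'\le x\}.$$
This function is finite, convex and non-increasing, so it has a subgradient $-\lambda\le0$ at $r$. Every $(x,y)\in\mathcal R$ satisfies $y\ge g(x)\ge g(r)-\lambda(x-r)$. Hence $\Lambda_t(\lambda)-\lambda r\ge g(r)$.

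A point attaining $g(r)$ lies on the boundary of the planar set $\operatorname{conv}\mathcal R$. It is therefore a convex combination of two points of $\mathcal R$. Multiply the two corresponding unit vectors by the square roots of their coefficients to get $\bv_1,\bv_2$. Let $T$ be the union of the supports of their best $t$-sparse approximations, so that $|T|\le2t$. The quadratic forms
$$Q_1(\bv)=\norm{P_{T^c}\bv}_2^2-r\norm{\bv}_2^2,\qquad Q_2(\bv)=\norm{A\bv}_2^2-g(r)\norm{\bv}_2^2$$
then satisfy $Q_l(\bv_1)+Q_l(\bv_2)\le0$ for $l=1,2$.

These sums, and the sum $\norm{\bv_1}_2^2+\norm{\bv_2}_2^2=1$, do not change when the pair is replaced by $(\bv_1\cos\phi+\bv_2\sin\phi,\ -\bv_1\sin\phi+\bv_2\cos\phi)$. A quarter turn exchanges the two values of $Q_1$. For some $\phi$ they are therefore equal, and so both are non-positive. At least one non-zero vector of the rotated pair has $Q_2\le0$. This vector shows that $\gamma^2_{2t,r}(A)\le g(r)$.
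\end{proof}

We use the Hoeffding decomposition \cite{ES}. Let $F$ be a matrix valued function of $N$ independent random variables, each taking finitely many values. Let $\E_i$ denote averaging over the $i$-th variable, and put $F_T=\prod_{i\in T}(\mathrm{id}-\E_i)\prod_{i\notin T}\E_i\,F$. Then $F=\sum_TF_T$, and the entries of $F_T$ are orthogonal in $L^2$ to those of $F_{T'}$ when $T\neq T'$. Moreover,
\begin{align}
\E_iF=\sum_{T\not\ni i}F_T,\qquad \sum_i\E\norm{F-\E_iF}_F^2=\sum_T|T|\,\E\norm{F_T}_F^2. \label{hoeff}
\end{align}

The next lemma is the core of the argument. Its first step is a self-bounding estimate of the kind used for scalar functions in \cite{BBLM}. It shows that a power of the resolvent is carried mostly by components with $|T|\le t$. The second step bounds the random weights from below by the projection $P_{T^c}$ on each component.

\begin{lemma}\label{l:core}
Let $W_1,\dots,W_N$ be independent positive random variables, each taking finitely many values, with $\E W_i\le\kappa$ for some $\kappa\ge1$. Put
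$$X=A^\top A+I+\lambda\operatorname{diag}(1/W_1,\dots,1/W_N),\qquad\mu=1+\Lambda_t(\lambda).$$
For every real $\theta$ with $1\le\theta<t/4$,
\begin{align*}
\E\tr X^{-2\theta}\le N\left(\frac{\kappa}{(1-4\theta/t)\mu}\right)^{2\theta}.
\end{align*}
\end{lemma}

\begin{proof}
Write $R=X^{-1}$, $F=R^\theta$ and $M=\E\norm{F}_F^2=\E\tr R^{2\theta}$.\medskip

\noindent\emph{Step 1}: We show that
\begin{align}
\sum_T|T|\,\E\norm{F_T}_F^2\le4\theta M. \label{degree}
\end{align}
Let $R_{(i)}=R-R\be_i\be_i^\top R/R_{ii}$. By the Schur complement formula, $R_{(i)}$ is obtained by deleting the $i$-th row and column of $X$, inverting, and padding with zeros. Thus it does not depend on $W_i$, and $0\preceq R_{(i)}\preceq R$.

If $\bv$ is a unit eigenvector of $R_{(i)}$ with eigenvalue $x$, Jensen's inequality gives $\bv^\top R^\theta\bv\ge(\bv^\top R\bv)^\theta\ge x^\theta$. Hence $\tr(R^\theta R_{(i)}^\theta)\ge\tr R_{(i)}^{2\theta}$. Using also the convexity of $Y\mapsto\tr Y^{2\theta}$ on positive semidefinite matrices and the inequality $X_{ii}R_{ii}\ge1$, we get
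\begin{align*}
\norm{R^\theta-R_{(i)}^\theta}_F^2&\le\tr R^{2\theta}-\tr R_{(i)}^{2\theta}\le2\theta\tr\big(R^{2\theta-1}(R-R_{(i)})\big)\\
&=2\theta\,\frac{(R^{2\theta+1})_{ii}}{R_{ii}}\le2\theta X_{ii}(R^{2\theta+1})_{ii}.
\end{align*}
Since $\norm{\ba_i}_2\le1$, the diagonal part $D$ of $X$ satisfies $D\preceq2(X-A^\top A)\preceq2X$. Summing over $i$ gives
$$\sum_i\norm{F-R_{(i)}^\theta}_F^2\le2\theta\tr(DR^{2\theta+1})\le4\theta\tr R^{2\theta}.$$
Among all functions that do not depend on $W_i$, the closest one to $F$ in $L^2$ is $\E_iF$. So (\ref{degree}) follows from (\ref{hoeff}).\medskip

\noindent\emph{Step 2}: We bound $\E\tr(FXF)$ from below. By the Cauchy--Schwarz inequality in the variable $W_i$,
$$\norm{\be_i^\top\E_iF}_2^2\le\kappa\,\E_i\big(\norm{\be_i^\top F}_2^2/W_i\big).$$
Taking expectations and using (\ref{hoeff}), we obtain
$$\sum_i\E\frac{\norm{\be_i^\top F}_2^2}{W_i}\ge\frac1\kappa\sum_i\sum_{T\not\ni i}\E\norm{\be_i^\top F_T}_2^2=\frac1\kappa\sum_T\E\norm{P_{T^c}F_T}_F^2 .$$
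The matrix $A^\top A+I$ is deterministic, so its contribution splits over $T$ by orthogonality. As $\kappa\ge1$,
\begin{align*}
\E\tr R^{2\theta-1}=\E\tr(FXF)&\ge\frac1\kappa\sum_T\E\tr\big(F_T^\top(A^\top A+I+\lambda P_{T^c})F_T\big)\\
&\ge\frac\mu\kappa\sum_{|T|\le t}\E\norm{F_T}_F^2\ge\frac\mu\kappa\Big(1-\frac{4\theta}t\Big)M.
\end{align*}
In the second line we dropped the non-negative terms with $|T|>t$ and then applied Markov's inequality to (\ref{degree}). On the other hand, H\"older's inequality gives $\E\tr R^{2\theta-1}\le N^{1/(2\theta)}M^{1-1/(2\theta)}$. Comparing the two bounds proves the lemma.
\end{proof}

\begin{lemma}\label{l:perm}
Let $\eta\in(0,1/4)$, $t\ge4/\eta$ and $\lambda\ge0$. Let $w_1,\dots,w_N$ be positive numbers with average at most $1+\eta$. With probability at least $1-2\eta^{-1}Ne^{-\eta^2t/2}$, a uniformly random $\Pi$ satisfies
\begin{align}
\norm{A\Pi\bz}_2^2+\lambda\sum_i\frac{z(i)^2}{w_i}\ge\big(\Lambda_t(\lambda)-8\eta\big)\norm{\bz}_2^2\quad\text{for all }\bz\in\R^N. \label{weighted}
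\end{align}
\end{lemma}

\begin{proof}
Let $\mu=1+\Lambda_t(\lambda)\le2$ and $x=(1-4\eta)\mu$, so that $x\ge\mu-8\eta$. After the substitution $\bv=\Pi\bz$, it suffices to bound $\PP(\lambda_{\min}(X_\pi)\le x)$, where $\pi$ is a uniformly random permutation of $[N]$ and
$$X_\pi=A^\top A+I+\lambda\operatorname{diag}(1/w_{\pi(1)},\dots,1/w_{\pi(N)}).$$
We may assume that $w_1\ge\dots\ge w_N$. Take independent uniform variables $U_i$ on $(0,1)$, with order statistics $U_{(1)}<\dots<U_{(N)}$, and let $\pi(i)$ be the rank of $U_i$. The variables $W_i=w_{\lceil NU_i/(1+\eta)\rceil}$ are independent, and $\E W_i\le\kappa:=(1+\eta)^2$. Let $X$ be the corresponding matrix of Lemma \ref{l:core}.

Let $\mathcal G$ be the event that $U_{(j)}\le(1+\eta)j/N$ for all $j$. It depends only on the order statistics, so it is independent of $\pi$. Since $\E[U_{(j)}\mid U_{(j+1)},\dots,U_{(N)}]=\frac j{j+1}U_{(j+1)}$, the sequence $U_{(j)}/j$ is a reverse martingale with mean $1/(N+1)$. Doob's maximal inequality gives $\PP(\mathcal G)\ge1-1/(1+\eta)\ge\eta/2$. On $\mathcal G$ we have $W_i\ge w_{\pi(i)}$ for all $i$, and hence $X\preceq X_\pi$. Therefore
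$$\PP(\lambda_{\min}(X_\pi)\le x)\le\frac2\eta\,\PP(\lambda_{\min}(X)\le x).$$
Now take $\theta=\eta t/4$ and note that $x\le(1-\eta)^4\mu\le e^{-\eta}(1-\eta)\mu/\kappa$. By Markov's inequality and Lemma \ref{l:core}, the last probability is at most $x^{2\theta}\,\E\tr X^{-2\theta}\le Ne^{-\eta^2t/2}$.
\end{proof}

\begin{lemma}\label{l:blocks}
With probability at least $1-1/(2N)$, each of the $p$ column blocks of $A\Pi$ has squared spectral norm at most $30\nu(A)^2$.
\end{lemma}

\begin{proof}
Write $\nu=\nu(A)$ and $\theta=\lceil\log N\rceil$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $1/p$, and put $Y=\sum_i\xi_i\ba_i\ba_i^\top$. The matrix $F=Y^\theta$ is a polynomial of degree at most $\theta$ in the $\xi_i$, so $F_T=0$ for $|T|>\theta$. With $\bg_i=\ba_i^\top F$,
\begin{align*}
\E\tr Y^{2\theta+1}=\sum_i\E\,\xi_i\norm{\bg_i}_2^2
&\le\frac2p\sum_i\E\norm{\E_i\bg_i}_2^2+2\sum_i\E\norm{\bg_i-\E_i\bg_i}_2^2\\
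&\le\frac2p\,\E\norm{A^\top F}_F^2+2\sum_T\E\norm{P_TA^\top F_T}_F^2\le4\nu^2\,\E\tr Y^{2\theta}.
\end{align*}
Since $Y$ has rank at most $N$, H\"older's inequality now yields $\E\tr Y^{2\theta+1}\le N(4\nu^2)^{2\theta+1}$. As $30>4e^2$, we get $\PP(\norm{Y}>30\nu^2)\le e^{-2}N^{-3}$.

The binomial variable $\sum_i\xi_i$ has integer mean $n$, so it is at least $n$ with probability at least $1/2$. Given this event, a random $n$-subset of the selected indices is uniform among the $n$-subsets of $[N]$. Removing columns does not increase the spectral norm. So a fixed block violates the bound with probability at most $2e^{-2}N^{-3}$. A union bound over the blocks finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Put $\eta=\varepsilon/9$, $t'=\lfloor t/2\rfloor$ and $K=\lceil30\nu(A)^2s/\eta\rceil$. By Lemma \ref{l:dual} there is a deterministic $\lambda\ge0$ with
\begin{align}
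\Lambda_{t'}(\lambda)-\lambda s/p\ge\gamma^2_{t,s/p}(A). \label{lambda}
\end{align}

\noindent\emph{Step 1}: We fix a finite family of weights. Given non-negative integers $c_1,\dots,c_p$ with sum $K$, assign the weight $\eta+pc_j/K$ to each coordinate of the $j$-th block. These weights have average $1+\eta$. Since $K\ge s$, the number of choices is at most $\binom{p+K}{K}\le(2ep/s)^K$. Apply Lemma \ref{l:perm}, at level $t'$, to each of them. If $C$ in (\ref{level}) is large enough, then $t'\ge4/\eta$ and
$$2\eta^{-1}N(2ep/s)^Ke^{-\eta^2t'/2}\le\frac1{2N}.$$
So with probability at least $1-1/N$, inequality (\ref{weighted}) holds for the whole family and the conclusion of Lemma \ref{l:blocks} holds. Fix such a $\Pi$.\medskip

\noindent\emph{Step 2}: We pass to arbitrary vectors by Maurey's sampling argument, as in the transfer principle of \cite{Oliveira}. Let $\norm{\bz}_2=1$ and $b=\norm{\bz}_{2,1}\le\sqrt s$. Draw $K$ block indices independently, choosing $j$ with probability $\norm{\bz_j}_2/b$, and let $c_j$ count the occurrences of $j$. Define $\bz'$ by
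$$\bz_j'=\frac{bc_j}K\,\frac{\bz_j}{\norm{\bz_j}_2},$$
with $\bz'_j=\mathbf 0$ when $c_j=0$. It is the average of $K$ independent vectors, each of which has mean $\bz$, norm $b$ and a single non-zero block. Hence, with expectations taken over this sampling,
$$\E\norm{\bz'}_2^2\ge1,\qquad\E\norm{A\Pi\bz'}_2^2\le\norm{A\Pi\bz}_2^2+\frac{30\nu(A)^2b^2}K\le\norm{A\Pi\bz}_2^2+\eta .$$
For every outcome,
$$\sum_j\frac{\norm{\bz_j'}_2^2}{\eta+pc_j/K}\le\sum_j\frac{b^2c_j}{pK}\le\frac sp .$$
Thus (\ref{weighted}) gives $\norm{A\Pi\bz'}_2^2+\lambda s/p\ge(\Lambda_{t'}(\lambda)-8\eta)_+\norm{\bz'}_2^2$. Taking expectations and using (\ref{lambda}), we conclude that $\norm{A\Pi\bz}_2^2\ge\gamma_{t,s/p}^2(A)-9\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:cmsv}]
Theorem \ref{t:main} gives $\beta_{2,s_q}(A\Pi)\ge\gamma_{t,s_q/p}(A)-\sqrt\varepsilon$. Now apply parts 1) and 2) of Proposition \ref{p:basic}.
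\end{proof}

\begin{proof}[Proof of Proposition \ref{p:upper}]
Let $P$ be the orthogonal projection onto the row space of $A$. Some $i$ has $d:=P_{ii}\le m/N$. The vector $(I-P)\be_i/(1-d)$ lies in $\ker A$. It has the form $\be_i+\bv$, where $v(i)=0$ and
$$\norm{\bv}_2^2=\frac d{1-d}\le\frac1{\omega^2p}.$$
If $\bv=\mathbf 0$, then all BCMSVs vanish. Otherwise consider $\bz=\be_i+c\bv$ with $c\in[0,1]$. It satisfies
$$\norm{A\bz}_2\le1-c,\qquad\norm{\bz}_{2,q}\ge1,\qquad\norm{\bz}_{2,1}\le1+c/\omega .$$
The choice $c=\min\{1,\omega(s^{1-1/q}-1)\}$ proves the first bound.

For the second, let $r=(\sqrt s-1)^2/p$ and $c=\min\{1,\sqrt{r/(1-r)}/\norm{\bv}_2\}$. Then $\sigma_1(\bz)^2\le r\norm{\bz}_2^2$. If $c=1$, then $A\bz=\mathbf 0$. If $c<1$, then $\norm{\bz}_2=(1-r)^{-1/2}$ and
$$\frac{\norm{A\bz}_2}{\norm{\bz}_2}\le\sqrt{1-r}-\omega\sqrt{pr}\le h(s)+\omega+\sqrt{s/p-r}.$$
Since $s/p-r\le2/\sqrt p$, the bound follows from (\ref{easy}) with $t=1$.
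\end{proof}

\begin{proof}[Proof of Theorem \ref{t:frames}]
Write $\alpha=m/N$, $u=m/n$ and $\delta=\delta_t(A)$. Then $\omega^2=(1-\alpha)/u\to0$ and $p\to\infty$. The upper bounds in 1) and 2) therefore follow from Proposition \ref{p:upper}.\medskip

\noindent\emph{Step 1}: We estimate $\gamma_{t,r}(A)$ for $r\le\alpha$. Since $\alpha A^\top A$ is an orthogonal projection, for a unit vector $\bz$ the number $\sqrt\alpha\norm{A\bz}_2$ is the sine of the angle between $\bz$ and $\ker A$. For non-zero $t$-sparse vectors this angle is at least $\phi=\arcsin\sqrt{\alpha(1-\delta)}$. A unit vector with $\sigma_t(\bz)^2\le r$ makes an angle of at most $\psi=\arcsin\sqrt r$ with some non-zero $t$-sparse vector. By the triangle inequality for angles,
$$\gamma_{t,r}(A)\ge\frac{\sin(\phi-\psi)}{\sqrt\alpha}=\sqrt{(1-\delta)(1-r)}-\sqrt{\frac r\alpha(1-\alpha+\alpha\delta)}\ge h(pr)-2\sqrt\delta .$$

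\noindent\emph{Step 2}: We prove 1) and 3). Eventually $\nu(A)\le2$. Fix $\varepsilon\in(0,1)$ and an integer $J\ge1$. By (\ref{framelevel}), Theorem \ref{t:main} eventually applies to each of the values $s=ju/J$, $j\in[J]$. With probability tending to one, it gives $\beta_{2,s}(A\Pi)\ge h(s)-2\sqrt\delta-\sqrt\varepsilon$ for all of them. For $y\in[0,1]$ we have
\begin{align}
h(yu)=\sqrt{1-y\alpha}-\sqrt{y(1-\alpha)}\ge\frac{1-y}2, \label{hy}
\end{align}
and the formula shows that $|h(yu)-h(y'u)|\le2\sqrt{|y-y'|}$. Moreover, $\beta_{2,s}$ is non-increasing in $s$, and $h(s)\le0$ for $s\ge u$. As $\varepsilon$ and $J$ were arbitrary,
$$\Delta:=\sup_{1\le s\le p}\big(h(s)-\beta_{2,s}(A\Pi)\big)_+\to0\quad\text{in probability}.$$
This proves 1), and 3) follows from Proposition \ref{p:basic}.\medskip

\noindent\emph{Step 3}: We prove 2). For $\bz\ne\mathbf 0$, let $\bb\in\R^p$ be the vector of its block norms, and let $\bar\bb$ be the constant vector with the same average. Then $\norm{\bar\bb}_2=\norm{\bb}_1/\sqrt p$ and $\norm{\bb-\bar\bb}_2^2=\norm{\bb}_2^2-\norm{\bb}_1^2/p$. Taking $s=k_2(\bz)$ in the definition of $\Delta$, and noting that $\Delta\le1$, we find
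\begin{align*}
\norm{A\Pi\bz}_2&\ge\norm{\bb-\bar\bb}_2-\omega\norm{\bb}_1-\Delta\norm{\bb}_2\\
&\ge(1-\Delta)\norm{\bb-\bar\bb}_2-(\omega+\Delta p^{-1/2})\norm{\bb}_1\\
&\ge(1-\Delta)\norm{\bb}_q-(\omega+\Delta p^{-1/2}+p^{1/q-1})\norm{\bb}_1 .
\end{align*}
The quantity $\omega\sqrt p=\sqrt{(1-\alpha)/\alpha}$ is bounded away from zero, and $q>2$. So the last coefficient is $(1+o(1))\omega$. Hence $\beta_{q,s}(A\Pi)\ge1-\Delta-(1+o(1))\omega s^{1-1/q}$. This gives the lower bound when $\omega s^{1-1/q}\le1$, and in the other case there is nothing to prove.\medskip

\noindent\emph{Step 4}: We prove 4). By (\ref{hy}), every non-zero $\bz\in\ker(A\Pi)$ has $k_q(\bz)\ge k_2(\bz)\ge(1-2\Delta)u$. Conversely, any $\lfloor u\rfloor+1$ blocks support a non-zero kernel vector.

Suppose that $k\le p/2$ blocks of a non-zero vector $\bz$ carry a fraction $\vartheta\ge1/2$ of $\norm{\bz}_{2,1}$. By the Cauchy--Schwarz inequality,
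$$\frac1{k_2(\bz)}\ge\frac{\vartheta^2}k+\frac{(1-\vartheta)^2}{p-k}\ge\frac1{4k(1-k/p)}.$$
Under (\ref{strong}), such a vector cannot lie in the kernel once $\Delta$ is small. This is the block null space property of order $k$, which implies exact recovery \cite[Theorem 1]{Stojnic}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:had}]
The denominator in (\ref{framelevel}) is $O((m/n)\log N)$.

1) We can choose $t$ satisfying (\ref{framelevel}) with $t\log^4N=o(m)$. For rows drawn independently, $\delta_t(A)\le\delta$ holds with probability at least $1-N^{-\log^3N}$ whenever $m\ge C'\delta^{-2}t\log^4N$, where $C'$ is absolute; see \cite{RV} and \cite[Theorem 12.31]{FR}. Since always $\delta_t(A)\le t$, it follows that $\E\delta_t(A)\to0$. The constant $\delta_t(A)$ is a convex function of the sum of the outer products of the rows. By Hoeffding's comparison \cite[Theorem 4]{Hoeffding}, which holds equally for vector valued sums, its expectation is no larger for sampling without replacement. Now apply Theorem \ref{t:frames} conditionally on $A$.

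2) We can choose $t=o(\sqrt m)$ satisfying (\ref{framelevel}). Gershgorin's theorem gives $\delta_t(A)=O(t/\sqrt m)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}]
1) Put $\eta=\varepsilon/10$ and
$$\ell=\left\lfloor\frac{\log L}{2\log(3/\eta^4)}\right\rfloor,\qquad\tau=\eta^2s\ell,\qquad\pi_0=\frac{\eta^4\ell}n,\qquad H=\lceil n\log^2n\rceil .$$
Choose $L_0\ge4/\eta^2$ so large that $\ell\ge1$. Below, $\eta$ and $L$ are fixed and $n\to\infty$, so that $N=Ln^3$. Define
$$A=\begin{pmatrix}I_H&B\\0&G\end{pmatrix},$$
where $B$ and $G$ have $N-H$ columns. The matrix $G$ has $m'=\lceil sn/\eta^2\rceil$ rows and independent symmetric entries $\pm1/\sqrt{m'}$. The entries of $B$ are independent, equal to each of $\pm\tau^{-1/2}$ with probability $\pi_0/2$, and zero otherwise.\medskip

\noindent\emph{Step 1}: The following properties hold with probability tending to one.
\begin{itemize}
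\item[(a)] $\norm{G}\le2+\eta\sqrt L$, $\delta_{s\ell}(G)\le\eta$ and $\rho_{2,\tau}(G)\ge1-\eta$.
\item[(b)] Each column of $B$ has at most $\log^3n$ non-zero entries. The supports of two columns share at most $6$ positions, and those of two rows share at most $n^{3/2}$.
\item[(c)] $\norm{B}\le2\eta\sqrt L$.
\item[(d)] For every grouping of the columns of $A$, some row of $B$ has at least $\ell$ non-zero entries in each of $s$ blocks.
\end{itemize}
In (a), the first bound follows from $\norm{G}\le1+\sqrt{N/m'}+o(1)$ \cite{YBK}. The others are the standard bounds for Bernoulli matrices, which apply because $s\ell\log N=o(m')$; see \cite[Chapter 9]{FR} and \cite{TN1}.

In (b), the first and last claims follow from Chernoff's inequality, since the corresponding means are $O(\log^2n)$ and $O(n)$. The second claim fails with probability at most $N^2(H\pi_0^2)^7=o(1)$.

For (c), Chernoff's inequality bounds all diagonal entries of $BB^\top$ by $2N\pi_0/\tau=2\eta^2L$. The off-diagonal part has expected squared Frobenius norm at most $H^2N\pi_0^2/\tau^2=o(1)$.

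For (d), fix a grouping. At least $p/2$ of its blocks contain none of the first $H$ columns. A given row of $B$ has at least $\ell$ non-zero entries in such a block with probability at least
$$\binom n\ell\pi_0^\ell(1-\pi_0)^n\ge(\eta^4/3)^\ell\ge L^{-1/2}.$$
These events are independent over blocks and rows. In each row their expected number is at least $s\sqrt L/2\ge4s$, so fewer than $s$ of them occur with probability at most $e^{-s/2}$. All rows fail with probability at most $e^{-Hs/2}\le\exp(-n^3\log^2n/2)$. There are at most $N^N=\exp(O(n^3\log n))$ groupings, and (d) follows. Fix $B$ and $G$ with all four properties.\medskip

\noindent\emph{Step 2}: We verify the conditions on $A$. By (a) and (c), $\norm{A}\le2+3\eta\sqrt L\le4\eta\sqrt L$. By (b), every $\by\in\R^{N-H}$ satisfies
\begin{align}
\norm{B\by}_2^2\le\frac{\norm{\by}_2^2\log^3n+6\norm{\by}_1^2}\tau. \label{Bsmall}
\end{align}
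Let $\bz=(\bx,\by)\in\R^H\times\R^{N-H}$ be a unit vector with $\norm{\bz}_1^2\le\eta^2\tau$. If $\norm{\by}_2\ge\eta$, then $\norm{\by}_1^2\le\tau\norm{\by}_2^2$ and (a) applies. So in every case $\norm{G\by}_2\ge\norm{\by}_2-\eta$. Also $\norm{B\by}_2\le3\eta$ by (\ref{Bsmall}). Hence $\norm{A\bz}_2\ge1-4\eta$, that is,
$$\rho_{2,\eta^4s\ell}(A)\ge1-4\eta .$$
Here $\eta^4\ell\ge c\log L$ and $m'+H\le sn/c$ for some $c>0$ depending only on $\varepsilon$. The norm bound, (a) and (\ref{Bsmall}) also show that $\nu(A)\le2$, and that the largest column norm is $1+o(1)$ and at least $1$.\medskip

\noindent\emph{Step 3}: We find a bad vector for an arbitrary grouping. Let $i$ be the row given by (d). Choose $\ell$ of its non-zero positions in each of $s-1$ blocks, and call the resulting set $J$. Put $y(j)=-\operatorname{sign}(B_{ij})\sqrt\tau/|J|$ for $j\in J$, and $y(j)=0$ otherwise. Then the $i$-th entry of $B\by$ is $-1$. By (b), the other entries are at most $n^{3/2}/|J|$ in absolute value, and their absolute values sum to at most $\log^3n$. Hence $\norm{\be_i+B\by}_2=o(1)$. By (a),
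$$\norm{G\by}_2^2\le(1+\eta)\tau/|J|=(1+\eta+o(1))\eta^2 .$$
So $\bz=(\be_i,\by)$ has $\norm{A\bz}_2\le2\eta$. In the given grouping it is block $s$-sparse, and its mixed $\ell_2/\ell_q$ norm is at least $1$. Therefore $\beta_{q,s}(A\Pi)\le2\eta$. Dividing $A$ by its largest column norm completes part 1).\medskip

2) Fix an integer $p\ge\max\{3,2/\varepsilon^2\}$. Take the matrix of Remark 2 with $n=2dp^{2d}$ and $d\to\infty$. Since $\log N=O(d)$, the conditions on $A$ follow from (\ref{simplex}) if $c$ is small enough.

Reveal one at a time the positions of the $n/2$ columns that belong to the first $p^{2d}$ simplices. Whatever has been revealed before, the next column falls into the first block with probability at least $1/(2p)$. The probability that none of these simplices lies entirely in that block is therefore at most
$$\big(1-(2p)^{-d}\big)^{p^{2d}}\le\exp\big(-(p/2)^d\big)\to0 .$$
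A block containing a whole simplex supports a non-zero kernel vector, and then $\beta_{q,1}(A\Pi)=0$.
\end{proof}

\end{document}
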